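# Monotone Preconditioning: An Exact Bias–Variance Trade-off Between Gradient Descent and Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In overparameterised linear regression, gradient descent with preconditioner $P$ converges to the interpolator
$$\hat\theta_P=PX^\top(XPX^\top)^{-1}y .$$
Amari et al. (2021) studied its error as $P$ moves from the identity (gradient descent) to the inverse covariance $\Sigma^{-1}$ (natural gradient descent). In the proportional limit they showed that the variance falls. For damping and for the powers $\Sigma^{-\alpha}$, they could prove that the bias under an isotropic prior rises on only part of the path.

We prove that it rises on the whole path, and we then remove the limit. For Gaussian and elliptical designs, the bias increases and the variance decreases **at every sample size, in every larger dimension and for every covariance**. Both facts follow from a general comparison principle for preconditioners, which also covers anisotropic priors, fixed targets and, for Gaussian designs, ridge regression. The proof identifies the Bayes risk as an eigenfunction of the Laplacian on positive definite matrices and applies a maximum principle to its Hessian. The finite-sample statement needs a distributional assumption: it fails for a mixture of two Gaussians in four dimensions.

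**Keywords:** preconditioning, natural gradient, implicit bias, ridgeless regression, bias–variance trade-off, spherical functions, maximum principle.

## 1 Introduction

Preconditioning is a standard way to accelerate training. When a model has more parameters than observations, it also decides which of the many exact fits is returned, and so affects generalisation. Practical methods usually precondition only partially, either by damping the inverse curvature or by taking a fractional power of it. It is natural to expect that each further step towards natural gradient descent buys robustness to noise at the price of additional bias.

Two lines of work bear on this expectation. *Asymptotic analyses* give exact risk formulae when the sample size $n$ and the dimension $d$ grow proportionally (Wu and Xu, 2020; Richards et al., 2021; Hastie et al., 2022). The closest work is Amari et al. (2021, Proposition 4 and Appendix D.5), who consider the additive, damped and power paths
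$$P_\alpha=\alpha\Sigma^{-1}+(1-\alpha)I,\qquad P_\alpha=\big(\alpha\Sigma+(1-\alpha)I\big)^{-1},\qquad P_\alpha=\Sigma^{-\alpha},\tag{1}$$
for $\alpha\in[0,1]$ and an isotropic prior on the target. They prove that the limiting variance decreases along all three paths and that the limiting bias increases along the first. For the other two, which are the ones that resemble practical optimisers, they prove that the bias increases only on a range of $\alpha$ depending on $\Sigma$. Monotonicity on the whole interval is supported there numerically and left open.

*Finite-sample analyses* bound the risk up to constants (Bartlett et al., 2020) or approximate it with an error term (Cheng and Montanari, 2024). Such estimates cannot order two nearby preconditioners. Exact comparisons are available for other questions, such as monotonicity in $n$ of tuned isotropic ridge regression (Nakkiran et al., 2021) and the form of the best response-linear interpolator (Oravkin and Rebeschini, 2021). We know of none along the paths (1).

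In this work we settle the open range (Proposition 12) and prove the stronger statement that the trade-off holds exactly for all $n<d$ when the whitened design is rotation invariant (Corollary 9). The limiting statement has a short proof. The finite-sample statement is harder, because we have no usable formula for the risk and the inequality is false for individual design matrices. We obtain it from a partial differential equation for the Bayes risk, which arises because the estimator is unchanged when the data and the metric are transformed together.

Section 2 fixes notation. Section 3 introduces the risk potential and derives its equation. Section 4 proves the main theorem and its corollaries. Section 5 treats the proportional limit, ridge regression and arbitrary designs. Section 6 gives examples showing that the hypotheses are needed, and Section 7 concludes.

## 2 Background and Notation

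Let $y=X\theta+\xi$, where $X\in\mathbb R^{n\times d}$ has rank $n$ and $1\le n<d$. The design $X$, target $\theta$ and noise $\xi$ are independent. The noise has mean zero and covariance $\sigma^2I$. The risk of an estimator is $\mathbb E\|\Sigma^{1/2}(\hat\theta-\theta)\|^2$, where $\Sigma\succ0$ is the covariance of a test input. Preconditioned gradient flow on the squared loss, started at zero with a fixed $P\succ0$, converges to $\hat\theta_P$, the interpolator of least norm in the metric $P^{-1}$. We write:

- $\lambda_1\ge\dots\ge\lambda_d$ and $v_1,\dots,v_d$ for the eigenvalues and orthonormal eigenvectors of $\Sigma$;
- $\Theta=\mathbb E\,\theta\theta^\top$ for the second moment of the target, which may be deterministic;
- $Z=X\Sigma^{-1/2}$, $A=\Sigma^{1/2}P\Sigma^{1/2}$ and $G=\Sigma^{1/2}\Theta\Sigma^{1/2}$ for the whitened design, preconditioner and target moment;
- $\Pi_A=AZ^\top(ZAZ^\top)^{-1}Z$ for the oblique projection that the estimator applies to the whitened target.

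The risk is the sum of a bias $B(A;G)=\mathbb E\,B_Z(A;G)$ and a variance $V(A)$, where
$$B_Z(A;G)=\operatorname{Tr}\big[(I-\Pi_A)G(I-\Pi_A)^\top\big],\qquad V(A)=\sigma^2\,\mathbb E\big\|AZ^\top(ZAZ^\top)^{-1}\big\|_F^2 .$$

We call the design **invariant** if $ZO$ has the law of $Z$ for every orthogonal $O$. Independent $\mathcal N(0,\Sigma)$ rows give an invariant design, as do independent centred elliptical rows with shape matrix $\Sigma$. *Sections 3 and 4 assume an invariant design.* Statements there about $V$ also assume that
$$c:=\frac{\sigma^2}{n}\,\mathbb E\operatorname{Tr}(ZZ^\top)^{-1}\in(0,\infty).$$
For Gaussian rows and $d\ge n+2$, the inverse Wishart mean gives $c=\sigma^2/(d-n-1)$.

For $G\succ0$, the **additive, damped and power paths** are $A_\alpha=a_\alpha(G)$, where respectively
$$a_\alpha(x)=\alpha+(1-\alpha)x,\qquad a_\alpha(x)=\frac{x}{\alpha x+1-\alpha},\qquad a_\alpha(x)=x^{1-\alpha}.$$
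They join $P=\Theta$ to $P=\Sigma^{-1}$ and reduce to (1) when $\Theta=I$. In each case $\partial\log a_\alpha/\partial\log x$ is nonincreasing in $\alpha$, so
$$x\mapsto a_{\alpha'}(x)/a_\alpha(x)\ \text{ is nondecreasing whenever }0\le\alpha'\le\alpha\le1.\tag{2}$$
Since $a_0(x)=x$ and $a_1(x)=1$, both $a_\alpha(x)$ and $x/a_\alpha(x)$ are nondecreasing in $x$.

Two vectors are **co-monotone** if both are nonincreasing in the index or both are nondecreasing. Products, ratios and functions of vectors are taken entrywise. We use Chebyshev's inequality in the following form: co-monotone functions on a totally ordered set have nonnegative covariance under any probability measure.

## 3 The Risk Potential

### 3.1 General Formulation

**Definition 1 (Risk potential).** For $A\succ0$ and $u\in\mathbb R^d$, let
$$S_Z(A)=A-AZ^\top(ZAZ^\top)^{-1}ZA,\qquad \mathcal R(A)=\mathbb E\operatorname{Tr}S_Z(A),\qquad f(u)=\mathcal R(\operatorname{diag}e^{u}).$$
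We write $a_i=e^{u_i}$ and $f_i=\partial f/\partial u_i$, and define
$$H(u)=\operatorname{diag}(\nabla f)-\nabla^2f .$$

The matrix $S_Z(A)$ is the posterior covariance for a $\mathcal N(0,A)$ prior and noiseless labels, so $\mathcal R$ is a Bayes risk. It depends on $Z$ only through the row space, which ranges over a compact manifold, and it is jointly analytic in $A$ and the row space. Hence $\mathcal R$ is real analytic and may be differentiated under the expectation. The same holds for $B$.

By invariance, $\mathcal R(A)$ depends only on the eigenvalues of $A$, so $f$ is symmetric. It is positive because $n<d$. It satisfies $f(u+t\mathbf 1)=e^tf(u)$, which gives
$$\textstyle\sum_if_i=f,\qquad H\mathbf 1=0 .$$

**Proposition 2 (Local expansion).** *Let $K$ be the orthogonal projection onto the row space of $ZA^{1/2}$, and put $Q=I-K$ and $T=QAQ$. For small symmetric $E$, uniformly in $Z$,*
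$$\operatorname{Tr}S_Z\big(A^{1/2}(I+E)A^{1/2}\big)=\operatorname{Tr}T+\operatorname{Tr}(TE)-\operatorname{Tr}(TEKE)+O(\|E\|^3).\tag{3}$$
*Moreover, $B_Z(A;G)=\operatorname{Tr}(TA^{-1/2}GA^{-1/2})$.*

*Proof.* For invertible $C$ and $M\succ0$, substitution gives
$$S_Z(CMC^\top)=C\,S_{ZC}(M)\,C^\top .$$
(Leznik (2026) uses the same congruence rule for a metric to characterise scale invariance of generalised eigenproblems.) Take $C=A^{1/2}$ and $M=I+E$. In block form with respect to $\operatorname{range}K\oplus\operatorname{range}Q$,
$$S_{ZC}(M)=0\oplus\big(M_{22}-M_{21}M_{11}^{-1}M_{12}\big)=Q+QEQ-QEKEQ+O(\|E\|^3).$$
Multiplying by $A$ and taking the trace gives (3). The last claim follows from $I-\Pi_A=A^{1/2}QA^{-1/2}$. ∎

**Proposition 3 (Derivative of the bias).** *Let $A=\operatorname{diag}e^u$, $g_i=G_{ii}$ and $b=g/a$. Then*
$$f_i=\mathbb E\,T_{ii}\ge0,\qquad H_{ij}=2\,\mathbb E[T_{ij}K_{ij}],\qquad H\succeq0,\qquad B(A;G)=\textstyle\sum_ib_if_i .$$
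*If $u$ moves with velocity $h$ while $G$ stays fixed, then*
$$\dot B=-\,b^\top Hh.\tag{4}$$

*Proof.* Put $E=\operatorname{diag}(e^x-1)$ in (3), take expectations and expand to second order in $x$. This gives the formulae for $f_i$ and $H_{ij}$. Since $T,K\succeq0$, the Schur product theorem gives $H\succeq0$.

Changing the sign of column $i$ of $Z$ preserves its law and changes the sign of $T_{ij}$ for $j\ne i$. Thus $\mathbb ET$ is diagonal, and Proposition 2 gives $B=\sum_ig_ie^{-u_i}f_i$. Differentiation gives (4). ∎

### 3.2 Label Noise as an Isotropic Target

**Proposition 4 (Variance and the optimal preconditioner).**

1. *$V(A)=c\,\big(B(A;I)+2n-d\big)$. The total risk is therefore $B(A;G+cI)+c(2n-d)$.*
2. *For $G\succ0$, the minimisers of $A\mapsto B(A;G)$ are exactly the positive multiples of $G$.*

*Consequently the best data-independent preconditioner is $P^\star=\Theta+c\,\Sigma^{-1}$, uniquely up to scale.*

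*Proof.* (1) Write $Z=(ZZ^\top)^{1/2}U^\top$. By invariance, $U$ is a uniformly distributed orthonormal $n$-frame independent of $ZZ^\top$. With $Y=AU(U^\top AU)^{-1}$ we have
$$V=\sigma^2\,\mathbb E\operatorname{Tr}\big[(ZZ^\top)^{-1}Y^\top Y\big],\qquad \Pi_A=YU^\top .$$
Replacing $U$ by $UO$, for an orthogonal $n\times n$ matrix $O$, replaces $Y$ by $YO$. Hence $\mathbb E\,Y^\top Y$ is a multiple of the identity and $V=c\,\mathbb E\|\Pi_A\|_F^2$. Finally, $\operatorname{Tr}\Pi_A=n$ gives $\|I-\Pi_A\|_F^2=d-2n+\|\Pi_A\|_F^2$.

(2) Since $(I-\Pi_G)GZ^\top=0$, the cross terms vanish and
$$B_Z(A;G)=B_Z(G;G)+\operatorname{Tr}\big[(\Pi_A-\Pi_G)G(\Pi_A-\Pi_G)^\top\big].\tag{5}$$
So every multiple of $G$ is a minimiser. For any minimiser $A$, we have $\Pi_A=\Pi_G$ for almost every row space, and by continuity for all. Comparing ranges shows that $G^{-1}A$ preserves every $n$-dimensional subspace. It then preserves every line, so it is scalar. ∎

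### 3.3 The Eigenvalue Equation

Let $\Omega=\{u:u_1>\dots>u_d\}$. For $u\in\Omega$ and $i<j$, define
$$\psi_{ij}=\tfrac12\coth\frac{u_i-u_j}{2},\qquad s_{ij}=\frac{a_if_j-a_jf_i}{a_i-a_j}=\frac{f_i+f_j}{2}-\psi_{ij}(f_i-f_j),\tag{6}$$
and let
$$\mathcal L=\Delta+\sum_{i<j}\psi_{ij}(\partial_i-\partial_j).$$

**Proposition 5 (Eigenvalue equation).** *On $\Omega$,*
$$s_{ij}\ge0,\qquad \operatorname{Tr}H+\sum_{i<j}s_{ij}=nf,\qquad \mathcal Lf=\omega f\quad\text{with }\ \omega=\tfrac{d+1}{2}-n .\tag{7}$$

*Proof.* Let $E_{ij}=e_ie_j^\top+e_je_i^\top$. Passing from $A=\operatorname{diag}a$ to $A^{1/2}(I+tE_{ij})A^{1/2}$ changes only the eigenvalues $a_i$ and $a_j$. They become
$$a_i+\frac{t^2a_ia_j}{a_i-a_j}+O(t^4),\qquad a_j-\frac{t^2a_ia_j}{a_i-a_j}+O(t^4).$$
Since $\mathcal R$ depends only on eigenvalues, it changes by $-t^2s_{ij}+O(t^4)$. Comparison with (3) gives
$$s_{ij}=\mathbb E\operatorname{Tr}(TE_{ij}KE_{ij})=\mathbb E\big[T_{ii}K_{jj}+T_{jj}K_{ii}+2T_{ij}K_{ij}\big].$$
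This is nonnegative because $T$ and $E_{ij}KE_{ij}$ are positive semidefinite.

Sum over $i<j$ and add $\operatorname{Tr}H=2\sum_i\mathbb E\,T_{ii}K_{ii}$. The result is $\mathbb E[\operatorname{Tr}T\operatorname{Tr}K+\operatorname{Tr}(TK)]$. It equals $nf$, since $\operatorname{Tr}K=n$ and $TK=0$. Substituting $\operatorname{Tr}H=f-\Delta f$ and (6) into this identity gives $\mathcal Lf=\omega f$. ∎

**Remark 6 (Spherical functions).** Up to normalisation, $\mathcal L$ is the radial part of the Laplace–Beltrami operator on positive definite matrices (James, 1968). The potential $\mathcal R$ is a multiple of the rotation average of a ratio of consecutive principal minors. It is therefore a spherical function in Harish-Chandra's sense, and the eigenvalue equation is an instance of that classical theory (Helgason, 1984, Chapter IV). We use only the direct derivation above.

## 4 Monotonicity

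By (4), comparing preconditioners amounts to finding the sign of the bilinear form $H$. Positive semidefiniteness does not determine it, because the two arguments differ. The following theorem is our main technical result.

**Theorem 7 (Order inequality).** *Let the design be invariant and $1\le n<d$. If $u$ is monotone and $x,y$ are co-monotone, then*
$$x^\top H(u)\,y\ \ge\ 0 .$$

The proof combines Bochner's identity with a maximum principle in the style of Omori (1967) and Yau (1975), applied to a matrix inequality as in Hamilton (1986). Step 2 is akin to the comparison arguments for Dyson Brownian motion (Anderson et al., 2010, Section 4.3). All steps are proved here.

*Proof.* By symmetry of $f$ and continuity, we may assume $u\in\Omega$. By bilinearity and $H\mathbf 1=0$, we may assume that $x$ and $y$ lie in the polytope
$$\mathcal C=\{x:1\ge x_1\ge\dots\ge x_d\ge0\}.$$
Put $p=\nabla\log f$, $J=\nabla^2\log f$ and $\widehat H=H/f$. Then $p$ is a probability vector and
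$$\widehat H=\operatorname{diag}(p)-pp^\top-J .$$
The first two terms form the covariance under $p$. Chebyshev's inequality therefore gives
$$x^\top\widehat Hy\ \ge\ -\,d\,\|J\|_F\qquad(x,y\in\mathcal C).\tag{8}$$
By Propositions 3 and 5, $\widehat H\succeq0$ and $\operatorname{Tr}\widehat H\le n$, so $\widehat H$ is bounded. We will find approximate minimisers of $x^\top\widehat Hy$ at which $J$ is small.

**Step 1: equations for $p$ and $\widehat H$.** For $i<j$ let
$$\nu_{ij}=e_i-e_j,\qquad r_{ij}=r_{ji}=\frac1{4\sinh^2((u_i-u_j)/2)},\qquad \Gamma=\sum_{i<j}r_{ij}\,\nu_{ij}\nu_{ij}^\top\succeq0 .$$
Then $\nabla\psi_{ij}=-r_{ij}\nu_{ij}$ and $\nabla^2\psi_{ij}=2\psi_{ij}r_{ij}\nu_{ij}\nu_{ij}^\top$. Let $\mathcal L$ act entrywise on vectors and matrices. Differentiating $\mathcal Lf=\omega f$ once and twice gives
$$(\mathcal L-\omega)\nabla f=\Gamma\nabla f,$$
$$(\mathcal L-\omega)\nabla^2f=\Gamma\,\nabla^2f+\nabla^2f\,\Gamma-\sum_{i<j}2\psi_{ij}r_{ij}(f_i-f_j)\,\nu_{ij}\nu_{ij}^\top .$$
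Let $D=\operatorname{diag}(\nabla f)$. Checking the $2\times2$ block of each pair $i<j$ shows that
$$(\mathcal L-\omega)D=\operatorname{diag}(\Gamma\nabla f)=\Gamma D+D\Gamma-\sum_{i<j}r_{ij}(f_i+f_j)\,\nu_{ij}\nu_{ij}^\top .$$
Subtracting and using (6),
$$(\mathcal L-\omega)H=\Gamma H+H\Gamma-2\sum_{i<j}r_{ij}s_{ij}\,\nu_{ij}\nu_{ij}^\top .$$

Define $\widehat{\mathcal L}=\mathcal L+2p\cdot\nabla$. By the product rule, $\widehat{\mathcal L}(F/f)=(\mathcal LF-\omega F)/f$ for every smooth $F$. For fixed $x,y\in\mathcal C$ we have $s_{ij}(x_i-x_j)(y_i-y_j)\ge0$, and hence
$$\widehat{\mathcal L}\big(x^\top\widehat Hy\big)\ \le\ (\Gamma x)^\top\widehat Hy+x^\top\widehat H(\Gamma y).\tag{9}$$
Also $\widehat{\mathcal L}p=\Gamma p$, so
$$\widehat{\mathcal L}\|p\|^2=2\|J\|_F^2+2p^\top\Gamma p\ \ge\ 2\|J\|_F^2 .\tag{10}$$

**Step 2: $-\Gamma$ points into $\mathcal C$.** We claim that if $u\in\Omega$ and $x\in\mathcal C$, then $x-t\Gamma x\in\mathcal C$ for all small $t>0$. It suffices to check the constraints that are active at $x$, using
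$$(\Gamma x)_k=\sum_{j\ne k}r_{kj}(x_k-x_j).$$
If $x_1=1$ then $(\Gamma x)_1\ge0$, and if $x_d=0$ then $(\Gamma x)_d\le0$. If $x_k=x_{k+1}$, then
$$(\Gamma x)_k-(\Gamma x)_{k+1}=\sum_{j\ne k,k+1}(r_{kj}-r_{k+1,j})(x_k-x_j).$$
The weight $r_{ij}$ decreases with $|u_i-u_j|$. For $j<k$, the first factor is therefore positive and the second is nonpositive. For $j>k+1$, the first is negative and the second is nonnegative. The sum is at most zero, which proves the claim.

**Step 3: a barrier.** On $\Omega$ put
$$\chi_0=\sum_{i<j}\log\Big(2\sinh\frac{u_i-u_j}2\Big),\qquad \chi_1=\sum_{i<j}\log\Big(2\cosh\frac{u_i-u_j}2\Big),\qquad \chi=2\chi_1-\chi_0 .$$
Each pair contributes a positive term to $\chi$, and this term tends to infinity as $u_i-u_j$ tends to $0$ or $\infty$. So $\chi\ge0$, and its sublevel sets in $\Omega$ are compact modulo translation by $\mathbf 1$. We claim that
$$\widehat{\mathcal L}\chi\le C_0\quad\text{on }\Omega\tag{11}$$
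for a constant $C_0=C_0(n,d)>0$.

The function $\chi_1$ is smooth and symmetric on $\mathbb R^d$, with bounded gradient and Hessian. By symmetry, $(\partial_i-\partial_j)\chi_1$ vanishes where $u_i=u_j$, so it is $O(\min\{1,|u_i-u_j|\})$. This cancels the singularity of $\psi_{ij}$, and $\widehat{\mathcal L}\chi_1$ is bounded.

For $\chi_0$, observe that $\mathcal L=\Delta+\nabla\chi_0\cdot\nabla$, so $\mathcal L\chi_0=e^{-\chi_0}\Delta e^{\chi_0}$. Vandermonde's formula gives $e^{\chi_0}=\det(e^{\rho_ju_i})_{i,j}$ with $\rho_j=\frac{d+1}2-j$. Hence $\mathcal L\chi_0=\|\rho\|^2\ge0$. By (6) and (7),
$$p\cdot\nabla\chi_0=\sum_{i<j}\psi_{ij}(p_i-p_j)\ \ge\ -\sum_{i<j}s_{ij}/f\ \ge\ -n .$$
Thus $\widehat{\mathcal L}\chi_0\ge-2n$, which proves (11).

**Step 4: the maximum principle.** For $\eta>0$, define on $\Omega\times\mathcal C\times\mathcal C$
$$\Psi(u,x,y)=x^\top\widehat H(u)y-\eta\|p(u)\|^2+\eta^2\chi(u).$$
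This function is unchanged when $u$ is translated by a multiple of $\mathbf 1$, and its first two terms are bounded. By Step 3 it attains its minimum, say at $(u^*,x^*,y^*)$.

Minimality in $x$ and in $y$, together with Step 2, gives at this point
$$(\Gamma x^*)^\top\widehat Hy^*\le0,\qquad x^{*\top}\widehat H(\Gamma y^*)\le0 .$$
Since $\Omega$ is open, minimality in $u$ gives $\nabla_u\Psi=0$ and $\Delta_u\Psi\ge0$. Combining these facts with (9), (10) and (11),
$$0\ \le\ \widehat{\mathcal L}\Psi\ \le\ -2\eta\|J(u^*)\|_F^2+\eta^2C_0 .$$
So $\|J(u^*)\|_F^2\le\eta C_0/2$. Using (8), $\|p\|\le1$ and $\chi\ge0$, we obtain for every $(u,x,y)$
$$x^\top\widehat H(u)y+\eta^2\chi(u)\ \ge\ \Psi(u^*,x^*,y^*)\ \ge\ -d\sqrt{\eta C_0/2}-\eta .$$
Letting $\eta\to0$ completes the proof. ∎

**Corollary 8 (Comparison principle).** *Let $A,A'\succ0$ have nonincreasing eigenvalue sequences $a,a'$.*

1. *Suppose $A=\operatorname{diag}a$ and $A'=\operatorname{diag}a'$ in a common orthonormal basis, and let $g$ be the diagonal of $G$ in that basis. If $a'/a$ and $g/a'$ are co-monotone, then $B(A';G)\le B(A;G)$.*
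2. *If $a'_i/a'_{i+1}\le a_i/a_{i+1}$ for all $i<d$, then $V(A')\le V(A)$.*

*Proof.* (1) By invariance we may work in the common basis. The sequence $a(t)=a^{1-t}(a')^t$ is nonincreasing for each $t\in[0,1]$. Along this path,
$$h=\log(a'/a)\qquad\text{and}\qquad b=(g/a')\,(a'/a)^{1-t}$$
are co-monotone. By (4) and Theorem 7, $\dot B\le0$.

(2) The variance depends only on eigenvalues. Both $a'/a$ and $1/a'$ are nondecreasing, so part 1 applies with $G=I$. Now use Proposition 4. ∎

**Corollary 9 (Exact trade-off).** *Let $\Theta\succ0$ be any prior second moment that is not a multiple of $\Sigma^{-1}$. Along each of the additive, damped and power paths, the bias is strictly increasing and the variance is strictly decreasing on the whole interval $0\le\alpha\le1$. In particular, this holds along the three paths (1) for an isotropic prior, for all $n<d$ and every non-scalar $\Sigma$.*

*Proof.* Work in an eigenbasis of $G$, with eigenvalues $g_1\ge\dots\ge g_d$. For $\alpha'<\alpha$, put $a=a_\alpha(g)$ and $a'=a_{\alpha'}(g)$. By (2), the sequences $a$, $a'$, $a'/a$ and $g/a'$ are all nonincreasing. Corollary 8 gives $B(A_{\alpha'};G)\le B(A_\alpha;G)$ and $V(A_\alpha)\le V(A_{\alpha'})$.

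Both functions are analytic in $\alpha$. Since $G$ is not scalar, Proposition 4 shows that each takes different values at $0$ and $1$. A nonconstant monotone analytic function is strictly monotone. ∎

**Corollary 10 (Source conditions and fixed targets).** *Let $P=\Sigma^{-\alpha}$ with $\alpha\in\mathbb R$, let $\tau_i=\mathbb E\langle\theta,v_i\rangle^2$, and let $r\in\mathbb R$.*

1. *If $\tau_i\lambda_i^r$ is nonincreasing in $i$, the bias is nondecreasing on $\alpha\ge r$.*
2. *If $\tau_i\lambda_i^r$ is nondecreasing in $i$, the bias is nonincreasing on $\alpha\le r$.*

*In particular, for $\Theta\propto\Sigma^{-r}$ the bias is unimodal on the whole real line, with minimum at $\alpha=r$. The variance is unimodal with minimum at $\alpha=1$.*

*Proof.* Here $u=(1-\alpha)\log\lambda$ is monotone, $h=-\log\lambda$ and $b=\tau\lambda^\alpha$. So $dB/d\alpha=b^\top H\log\lambda$. In the first case $b$ and $\log\lambda$ are co-monotone, and in the second $b$ and $-\log\lambda$ are. Apply Theorem 7. By Proposition 4, the variance corresponds to $\Theta=\Sigma^{-1}$. ∎

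**Remark 11 (Spectral decay and overfitting).** For plain gradient descent, $A=\Sigma$. Corollary 8 then says that, for a fixed law of $Z$, the variance of the minimum-norm interpolator is nondecreasing in each ratio $\lambda_i/\lambda_{i+1}$. For example, if $\lambda_i=i^{-s}$ with $s\ge0$, it is nondecreasing in $s$ at every sample size.

## 5 Connections to Asymptotic Theory and Ridge Regression

### 5.1 The Proportional Limit

We now answer the question in its original form, which concerns designs whose whitened entries are independent but need not be Gaussian. Let $d/n\to\gamma>1$ and $\Theta=I/d$. Let $x$ follow the limiting spectral law of $\Sigma$, which has compact support in $(0,\infty)$. The limiting bias obtained by Amari et al. (2021, Theorem 3) can be written
$$B_\infty(\alpha)=\frac{\mathbb E[x(1-\ell)^2]}{1-\gamma\,\mathbb E\ell^2},\qquad \ell=\frac{m\,a_\alpha(x)}{1+m\,a_\alpha(x)},$$
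where $m=m(\alpha)>0$ is the unique solution of $\gamma\,\mathbb E\ell=1$.

**Proposition 12 (The full range in the limit).** *For each of the three paths, every $\gamma>1$ and every such spectral law, $B_\infty$ is nondecreasing on $[0,1]$.*

*Proof.* The function $m$ is smooth by the implicit function theorem. Put
$$w=\ell(1-\ell),\qquad b=\frac{x}{m\,a_\alpha(x)},\qquad z=-\partial_\alpha\log\big(m\,a_\alpha(x)\big),$$
and write $\langle F\rangle=\mathbb E[wF]/\mathbb Ew$. By (2), the functions $\ell$, $b$ and $z$ are nondecreasing in $x$. Since $\partial_\alpha\ell=-wz$ and $\mathbb E\ell$ is constant, $\langle z\rangle=0$.

The numerator of $B_\infty$ equals $\mathbb E[wb]$ and has derivative $2\mathbb E[wb\ell z]$. The denominator equals $\gamma\mathbb Ew$ and has derivative $2\gamma\mathbb E[w\ell z]$. Hence
$$\tfrac\gamma2\,B_\infty'=\langle b\ell z\rangle-\langle b\rangle\langle\ell z\rangle .$$
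Chebyshev's inequality gives $\langle\ell z\rangle\ge0$ and $\langle b\ell\rangle\ge\langle b\rangle\langle\ell\rangle$. Applying it once more, under the measure reweighted by $\ell$,
$$\langle b\ell z\rangle\ \ge\ \frac{\langle b\ell\rangle}{\langle\ell\rangle}\,\langle\ell z\rangle\ \ge\ \langle b\rangle\langle\ell z\rangle .\qquad∎$$

### 5.2 Ridge Regression

For $\mu>0$, let $\mathcal E(A,\mu)$ be the risk of $PX^\top(XPX^\top+\mu I)^{-1}y$. Many weak random features act as a ridge penalty (Kobak et al., 2020), and this transfers the comparison principle.

**Proposition 13 (Comparison with a ridge penalty).** *Let the rows be independent $\mathcal N(0,\Sigma)$, with $n,d\ge1$ arbitrary. Let $A=\operatorname{diag}a$ and $A'=\operatorname{diag}a'$ with $a,a'$ positive and nonincreasing, and let $g$ be the diagonal of $G$. If the vectors*
$$\Big(\frac{a'_1}{a_1},\dots,\frac{a'_d}{a_d},\frac{\mu'}{\mu}\Big)\qquad\text{and}\qquad\Big(\frac{g_1}{a'_1},\dots,\frac{g_d}{a'_d},\frac{\sigma^2}{\mu'}\Big)$$
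*are co-monotone, then $\mathcal E(A',\mu')\le\mathcal E(A,\mu)$.*

*Proof.* Append to $Z$ an independent $n\times k$ standard Gaussian matrix $Z_k$. Put
$$A_k=A\oplus\tfrac\mu kI_k,\qquad A'_k=A'\oplus\tfrac{\mu'}kI_k,\qquad G_k=G\oplus\tfrac{\sigma^2}kI_k .$$
For large $k$, Corollary 8 gives $B(A'_k;G_k)\le B(A_k;G_k)$.

For any design, with $W=ZAZ^\top$,
$$B_Z(A;G)=\operatorname{Tr}G-2\operatorname{Tr}(W^{-1}ZGAZ^\top)+\operatorname{Tr}(W^{-1}ZA^2Z^\top W^{-1}ZGZ^\top).$$
Apply this to the enlarged problem and use $Z_kZ_k^\top/k\to I$. In the almost sure limit, $\operatorname{Tr}G$ becomes $\operatorname{Tr}G+\sigma^2$, $W$ becomes $W+\mu I$, and $ZGZ^\top$ becomes $ZGZ^\top+\sigma^2I$. The other factors are unchanged. The result is $\sigma^2$ plus the ridge risk given $Z$.

By Proposition 2, the enlarged conditional bias is at most $\|A_k^{-1/2}G_kA_k^{-1/2}\|\operatorname{Tr}A_k$, which does not depend on $k$. Bounded convergence gives $B(A_k;G_k)\to\sigma^2+\mathcal E(A,\mu)$, and likewise for $A'$. ∎

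**Remark 14 (When a penalty cannot help).** Take $P=I$ and $A'=A$, and suppose $\tau_1\ge\dots\ge\tau_d$. The risk of ordinary ridge regression is then nondecreasing on $\{\mu>0:\mu\tau_d\ge\sigma^2\}$. With noiseless labels, no positive penalty improves on the ridgeless limit. This is a finite-sample counterpart of an asymptotic finding of Wu and Xu (2020).

### 5.3 Arbitrary Designs

For two of the three paths, the bias is monotone without any averaging.

**Proposition 15 (Damped and additive paths).** *For every $Z$ of rank $n$ and every $G\succ0$, the conditional bias $B_Z(A_\alpha;G)$ is nondecreasing on $[0,1]$ along the damped and additive paths.*

*Proof.* Let the columns of $U$ and $N$ be orthonormal bases of the row space and the kernel of $Z$.

On the damped path, $A^{-1}=\alpha I+(1-\alpha)G^{-1}$ and $I-\Pi_A=N(N^\top A^{-1}N)^{-1}N^\top A^{-1}$. Put $F=N^\top G^{-1}N$ and $M=\alpha I+(1-\alpha)F$. Expanding gives
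$$N^\top A^{-1}GA^{-1}N=MF^{-1}M+\alpha^2(N^\top GN-F^{-1}),$$
and therefore
$$B_Z=\operatorname{Tr}F^{-1}+\operatorname{Tr}\big[(\alpha M^{-1})^2(N^\top GN-F^{-1})\big].$$
Here $N^\top GN\succeq F^{-1}$, because $F^{-1}$ is a Schur complement of $G$.

On the additive path, put instead $F=U^\top GU$, $M=\alpha I+(1-\alpha)F$ and $C=N^\top GU$. Then $\Pi_A-\Pi_G=-NC(\alpha M^{-1})F^{-1}U^\top$, and (5) gives
$$B_Z=B_Z(G;G)+\operatorname{Tr}\big[(\alpha M^{-1})^2F^{-1/2}C^\top CF^{-1/2}\big].$$

In both cases $\alpha M^{-1}$ has fixed eigenvectors. Its eigenvalues have the form $\alpha/(\alpha+(1-\alpha)t)$ with $t>0$, and these increase with $\alpha$. ∎

Table 1 collects the results on the bias.

**Table 1.** Monotonicity of the bias under an isotropic prior.

| Path | Limit (Amari et al.) | Limit (Prop. 12) | Invariant design, all $n<d$ (Cor. 9) | Every design |
|---|---|---|---|---|
| Additive | $[0,1]$ | $[0,1]$ | $[0,1]$ | $[0,1]$ (Prop. 15) |
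| Damped | range depending on $\Sigma$ | $[0,1]$ | $[0,1]$ | $[0,1]$ (Prop. 15) |
| Power | range depending on $\Sigma$ | $[0,1]$ | $[0,1]$ | false (Prop. 17) |

## 6 Illustration

### 6.1 One Observation

Let $n=1$ and $d=2$. The kernel of $Z$ is spanned by a uniform unit vector $v$, so
$$f=\mathbb E\,(v^\top A^{-1}v)^{-1}=\sqrt{a_1a_2}.$$
Then $\mathcal Lf=f/2$, in agreement with (7). For $\Theta=I$ and $P=\Sigma^{-\alpha}$, Proposition 3 gives
$$B=\sqrt{\lambda_1\lambda_2}\,\cosh\Big(\frac\alpha2\log\frac{\lambda_1}{\lambda_2}\Big),$$
which has the shape predicted by Corollary 10.

**Remark 16 (The order of $u$ matters).** Theorem 7 would be immediate if the off-diagonal entries of $H$ were nonpositive, but they need not be. For $n=1$, write $K=qq^\top$. Then, for $i\ne j$,
$$H_{ij}=2\,\mathbb E\big[q_i^2q_j^2\,(q^\top Aq-a_i-a_j)\big].$$
Take a Gaussian design and $a=(1,1,1,1,1,\varepsilon,\varepsilon)$. As $\varepsilon\to0$, dominated convergence gives $\varepsilon^{-2}H_{67}\to2\,\mathbb E(\chi^2_5)^{-2}=2/3$. So $x^\top Hy<0$ for $x=e_6$, $y=-e_7$ and small $\varepsilon$. These two vectors are co-monotone after a reordering of the indices, but not in any order that makes $a$ monotone.

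### 6.2 A Mixture of Two Gaussians

**Proposition 17 (Failure without invariance).** *Let $n=2$, $d=4$, $\Theta=I$ and $\alpha_0\in(0,1)\setminus\{\frac12\}$. There is a mixture of two centred Gaussians, with covariance $\Sigma\succ0$, such that for independent rows drawn from it the bias of $P=\Sigma^{-\alpha}$ has negative derivative at $\alpha_0$.*

*Proof.* We first find a fixed design with this property. For large $L$, let
$$\Sigma=\operatorname{diag}(e^{2L},e^{L},1,e^{-L}),\qquad w_1=(1,1)^\top,\qquad w_2=(5,-4)^\top .$$
Let $O_0$ be the $4\times2$ matrix with rows
$$L^{-1/2}e^{-L/4}w_1^\top,\qquad L^{-1/2}w_2^\top,\qquad (1,0),\qquad (0,1).$$
Then $O_0^\top O_0\to I$ as $L\to\infty$. Put $O=O_0(O_0^\top O_0)^{-1/2}$ and $\Phi(M)=O^\top MO$. Choose $Z$ with kernel $\Sigma^{(1-\alpha_0)/2}\operatorname{range}O$, so that $Q=OO^\top$ at $\alpha_0$.

Since $G=\Sigma$ is diagonal, the computation leading to (4) holds without expectations. It gives, at $\alpha_0$,
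$$\frac{dB_Z}{d\alpha}=2\operatorname{Tr}\big(T\log\Sigma\,K\,\Sigma^{\alpha_0}\big)=2\operatorname{Tr}\Big[\Phi(\Sigma^{1-\alpha_0})\Big(\Phi(\Sigma^{\alpha_0}\log\Sigma)-\Phi(\log\Sigma)\,\Phi(\Sigma^{\alpha_0})\Big)\Big].$$
For fixed $s\in(0,1)$,
$$O_0^\top\Sigma^sO_0=L^{-1}e^{(2s-1/2)L}\,w_1w_1^\top+L^{-1}e^{sL}\,w_2w_2^\top+\operatorname{diag}(1,e^{-sL}).$$
The dominant term has index $k=1$ if $s>\frac12$ and $k=2$ if $s<\frac12$. Call its coefficient $c_s$. As $L\to\infty$,
$$\frac{\Phi(\Sigma^s)}{c_s}\to w_kw_k^\top,\qquad \frac{\Phi(\Sigma^s\log\Sigma)}{Lc_s}\to(3-k)\,w_kw_k^\top,\qquad \frac{\Phi(\log\Sigma)}{L}\to\operatorname{diag}(0,-1).$$
The exponents $\alpha_0$ and $1-\alpha_0$ select different indices. If $k$ is the index selected by $\alpha_0$, then
$$\frac{1}{2Lc_{\alpha_0}c_{1-\alpha_0}}\frac{dB_Z}{d\alpha}\ \to\ (w_1^\top w_2)\;w_1^\top\operatorname{diag}(3-k,\,4-k)\,w_2=-1-k<0 .$$
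Fix $L$ large enough that the derivative is negative.

Let $R$ be the orthogonal projection onto the row space of this $Z$. Draw the whitened rows independently from
$$(1-\varepsilon)\,\mathcal N(0,R)+\varepsilon\,\mathcal N\big(0,\ \varepsilon^{-1}(I-(1-\varepsilon)R)\big),$$
which has covariance $I$. The two rows are almost surely linearly independent, and with probability $(1-\varepsilon)^2$ they span $\operatorname{range}R$. The derivative of the conditional bias is a continuous, hence bounded, function of the row space. Its expectation is therefore negative for small $\varepsilon$. ∎

## 7 Conclusion

We have shown that, under an isotropic prior, moving from gradient descent towards natural gradient descent raises the bias along the whole of the damped and power paths. This closes the range left open by Amari et al. (2021). For invariant designs, the trade-off between bias and variance is exact at every sample size. It follows from one inequality for the Hessian of the Bayes risk (Theorem 7), which also orders preconditioners for anisotropic priors, fixed targets and Gaussian ridge regression.

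Three questions remain. First, Proposition 17 rules out a finite-sample theorem for all distributions of the rows, but not for designs with independent, identically distributed non-Gaussian whitened entries. Second, Proposition 13 does not compare two preconditioners when the ridge penalty is tuned separately for each. Finally, our argument concerns the end point of training, and we do not know whether a similar ordering holds under early stopping.
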